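\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\notto}{\nrightarrow}
\newcommand{\decisionpb}[3]{\begin{center}\noindent\framebox{\begin{minipage}{0.7\textwidth}
\textsc{#1}\\ Instance: #2\\ Question: #3\end{minipage}}\end{center}}

\title{Gaps and dualities of navigational homomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular graph patterns (RGPs) represent Boolean conjunctive regular path queries. They are ordered by navigational homomorphisms, which send each arc to a walk whose language is included in the label of the arc. We ask what the gaps and the finite dualities of this order are. For classic homomorphisms, Ne\v{s}et\v{r}il and Tardif proved that both correspond exactly to trees.

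For RGPs, both notions still come from trees, but they no longer correspond to each other. We characterize the finite dualities. We show that it is decidable whether a finite set of RGPs has a dual, and whether an RGP has a finite set of obstructions. In contrast, it is undecidable whether two RGPs form a gap, over every alphabet with at least two letters. This problem is decidable over a unary alphabet, and the classic correspondence is restored when all labels come from a fixed finite set such as $\{a,a^+\}$.

We also show that one can decide, for a given union of queries, whether navigational homomorphisms witness every containment of an $\epsilon$-free query in it. For a union of trees, one can decide whether some equivalent union has this property.
\end{abstract}

\section{Introduction}

Conjunctive regular path queries (CRPQs) are the basic queries for graph databases. Containment of ordinary conjunctive queries is characterized by homomorphisms~\cite{CM77}, so that questions about these queries become questions about the homomorphism order. With a similar tool for CRPQs in mind, Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard~\cite{BFMNPR} introduced navigational homomorphisms between regular graph patterns, building on~\cite{RBV17}. They proved that the existence of such a homomorphism is decidable in EXPSPACE. They also observed two departures from the classic theory: cores are not unique, and some containments are not witnessed by a homomorphism.

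In this paper, we study the order that these homomorphisms define. The central theorem on the classic homomorphism order relates its gaps to its dualities. We ask how much of this theorem survives when arcs may be sent to walks. To our knowledge, this question has not been considered before.

\paragraph{RGPs and navigational homomorphisms.} Fix a finite nonempty alphabet $\Sigma$. A \emph{label} is a nonempty regular language over $\Sigma$, given by a regular expression. A \emph{regular graph pattern} (RGP) is a finite digraph, possibly empty and possibly with loops and parallel arcs, with a label on each arc. It is a \emph{database} if every label is a single letter. The language $L(W)$ of a directed walk $W$ is the concatenation of its labels, and a walk with no arc has language $\{\epsilon\}$.

A \emph{navigational homomorphism} (\emph{n-homomorphism}) of $P$ to $Q$ is a map $f:V(P)\to V(Q)$ such that for every arc $(x,y)$ of $P$, with label $L$, some walk $W$ from $f(x)$ to $f(y)$ in $Q$ satisfies $L(W)\subseteq L$. We then write $P\to Q$ and say that $P$ \emph{maps to} $Q$. We write $P\equiv Q$, and call $P$ and $Q$ \emph{equivalent}, if they map to each other. We write $P<Q$ if $P\to Q$ and $Q\notto P$. The disjoint union is denoted by $P+Q$. An RGP is a \emph{forest} or a \emph{tree} if its underlying undirected multigraph is one.

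\paragraph{Gaps and dualities.} Given a set $\F$ of RGPs, we say that $X$ is \emph{$\F$-free} if no member of $\F$ maps to $X$. A \emph{finite duality} is a pair $(\F,D)$, where $\F$ is a finite set of RGPs and $D$ is an RGP, such that for every RGP $X$,
\[X\to D\quad\Longleftrightarrow\quad X\text{ is $\F$-free}.\]
We call $D$ a \emph{dual} of $\F$, and the members of $\F$ \emph{obstructions} for $D$. By discarding redundant members, we may assume that $\F$ is an \emph{antichain}, that is, no member maps to another one. A finite duality gives a polynomial-time algorithm for n-homomorphisms to the template $D$, with no restriction on the labels of the input. Without such a condition, the problem can be PSPACE-hard for a template with one arc~\cite{BFMNPR}.

A \emph{gap} is a pair of RGPs $A<B$ such that no RGP $C$ satisfies $A<C<B$. A connected RGP $F$ \emph{tops a gap} if $(A,A+F)$ is a gap for some $A$. For conjunctive queries, gaps underlie the characterization of a query by finitely many examples~\cite{tCD22}. In the classic setting, the two notions are tied together as follows.

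\begin{theorem}[Ne\v{s}et\v{r}il and Tardif~\cite{NT00}]\label{thm:NT}
In the classic homomorphism order of arc-labeled digraphs, the following are equivalent for a connected $F$: it has a dual; it tops a gap; it is equivalent to a tree.
\end{theorem}

We consider three decision problems.

\decisionpb{Dual}{A finite set $\F$ of RGPs.}{Does $\F$ have a dual?}
\decisionpb{Finite Duality}{An RGP $D$.}{Is $D$ the dual of some finite set of RGPs?}
\decisionpb{Gap}{Two RGPs $A$ and $B$.}{Is $(A,B)$ a gap?}

\paragraph{Our results.} We prove that minimal obstructions and tops of gaps are equivalent to trees (Theorem~\ref{thm:trees}). We characterize the finite sets that have a dual (Theorem~\ref{thm:dual}), and we show that \textsc{Dual} and \textsc{Finite Duality} are decidable (Theorems~\ref{thm:dual} and~\ref{thm:template}).

Gaps behave very differently: \textsc{Gap} is decidable if and only if $|\Sigma|=1$ (Theorems~\ref{thm:undec} and~\ref{thm:unary}). Undecidability holds even when $B$ is obtained from $A$ by adding one isolated arc with the fixed label $\Sigma^*(aaaa+bb)\Sigma^*$. For $|\Sigma|\geq2$, the three conditions of Theorem~\ref{thm:NT} are pairwise inequivalent, already for single arcs. They become equivalent again if we consider only RGPs with labels in a fixed finite set (Theorem~\ref{thm:fixed}). See Table~\ref{tab:results}.

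Finally, we return to containment. We show how to recognize the unions of CRPQs for which the homomorphism test is exact on $\epsilon$-free inputs. Using dualities, we also recognize the unions of trees that can be rewritten so as to make the test exact (Theorem~\ref{thm:exact}).

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & \textbf{Fixed finite set of labels} & \textbf{All labels, $|\Sigma|\geq2$}\\
\midrule
Minimal obstructions and tops of gaps are trees & yes & yes\\
Every tree tops a gap & yes & no\\
Every top of a gap has a dual & yes & no\\
Any two RGPs have a greatest lower bound & yes & no\\
\textsc{Dual} & decidable & decidable\\
\textsc{Gap} & decidable & undecidable\\
\bottomrule
\end{tabular}
\caption{The n-homomorphism order, up to equivalence. The middle column agrees with the classic theory.}
\label{tab:results}
\end{table}

\paragraph{Related work.} The correspondence between gaps and dualities extends to categories with suitable products and exponentials~\cite{NPT07}, a framework that does not apply to RGPs. For gaps and dualities of other variants of homomorphisms, see~\cite{FHL26}. The classic version of \textsc{Finite Duality} was proved decidable by Larose, Loten and Tardif~\cite{LLT07}.

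Finite duals are known for regular families of trees~\cite{EPTT17}, and they appear as constraint templates in view-based query answering~\cite{CDLV00}. Our Lemma~\ref{lem:U} is a construction of the same kind. The new difficulty is that there are infinitely many labels, so that the resulting dual has infinitely many arcs. The closest precedent for Theorem~\ref{thm:exact} is the test for perfect rewritings in~\cite{CDLV07}, which concerns one path query and a given finite set of views. Other borrowed techniques are credited where we use them.

\paragraph{Structure of the paper.} Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:trees} reduces both notions to trees. We treat dualities in Section~\ref{sec:dual}, gaps in Section~\ref{sec:gap}, fixed sets of labels in Section~\ref{sec:fixed} and containment in Section~\ref{sec:cont}. We conclude in Section~\ref{sec:conclu}.

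\section{Preliminaries}\label{sec:prelim}

\subsection{Patterns and reduced forms}

A \emph{pattern} is defined like an RGP, except that it may have infinitely many arcs. Its vertex set is still finite, and n-homomorphisms are defined as before. For a pattern $P$ and a label $L$, let
\[R^P_L=\{(x,y): L(W)\subseteq L\text{ for some walk $W$ from $x$ to $y$ in $P$}\}.\]
By substituting walks for arcs, we see that $f$ is an n-homomorphism of $P$ to $Q$ if and only if it maps $R_L^P$ into $R_L^Q$ for every $L$. In particular, n-homomorphisms compose. Two patterns are \emph{similar} if some bijection between their vertex sets identifies all these relations.

The product $P\times Q$ has vertex set $V(P)\times V(Q)$. It has an arc labeled $L$ from $(x,u)$ to $(y,v)$ whenever $(x,y)\in R_L^P$ and $(u,v)\in R_L^Q$. A pattern maps to $P\times Q$ if and only if it maps to both $P$ and $Q$.

\begin{observation}\label{obs:compact}
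Let $P$ and $Q$ be patterns. If every RGP that maps to $P$ also maps to $Q$, then $P\to Q$.
\end{observation}
\begin{proof}
Otherwise, each of the finitely many maps $V(P)\to V(Q)$ fails on some arc. Keeping one such arc for each map gives an RGP that maps to $P$ but not to $Q$.
\end{proof}

A pattern is \emph{reduced} if all its n-homomorphisms to itself are bijective. Unlike the n-cores of~\cite{BFMNPR}, reduced forms are unique in the following sense.

\begin{lemma}\label{lem:reduced}
Every pattern $P$ is equivalent to a reduced pattern, whose relations are the restrictions of those of $P$ to a subset of $V(P)$. If $P$ is an RGP, this \emph{reduced form} can be taken to be an RGP. Equivalent reduced patterns are similar.
\end{lemma}
\begin{proof}
Suppose that $f:P\to P$ is not bijective. Let $P'$ have vertex set $f(V(P))$, and an arc $(f(x),f(y))$ labeled $L$ for each arc $(x,y)$ of $P$ labeled $L$. Then $P\to P'$, and the inclusion is an n-homomorphism of $P'$ to $P$. By iterating, we reach a reduced pattern $P_0$ and an n-homomorphism $r:P\to P_0$. The restriction of $r$ to $P_0$ is a permutation. After composing with a power of this permutation, we may assume that it is the identity. Hence the relations of $P_0$ are the restrictions of those of $P$.

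Let $f:P\to Q$ and $g:Q\to P$, with $P$ and $Q$ reduced. Then $gf$ and $fg$ are permutations. So $f$ is bijective, and its inverse is the n-homomorphism $(gf)^jg$ for some $j\geq0$.
\end{proof}

\subsection{Types}

Let $\varphi:\Sigma^*\to M$ be a surjective morphism to a finite monoid. A \emph{type} is a nonempty subset of $M$. The type of a label $L$ is $\varphi(L)$, and the type of a walk $W$ is $\varphi(L(W))$, which is the product of the types of its labels. We say that $\varphi$ \emph{recognizes} $L$ if $L=\varphi^{-1}(\varphi(L))$. Given finitely many regular languages, one can compute a morphism that recognizes all of them.

If $\varphi$ recognizes $L$, then $L(W)\subseteq L$ if and only if the type of $W$ is included in $\varphi(L)$. Thus, if $\varphi$ recognizes the labels of $F$, the n-homomorphisms of $F$ to $X$ depend only on the types of the labels of $X$. It follows that the n-homomorphisms between two RGPs, and the reduced form of an RGP, can be computed. It also follows that for a fixed $F$, one can test $F\to X$ in polynomial time.

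For an RGP $X$ and $S\subseteq V(X)$, let $X[S]$ be the RGP on $S$ that has an arc labeled $\varphi^{-1}(t)$ from $x$ to $y$ for each type $t$ of a nonempty walk from $x$ to $y$ in $X$. We have $X[S]\to X$. For given $\varphi$ and $|S|$, there are finitely many possibilities for $X[S]$, up to isomorphism.

A pattern $D$ is \emph{$\varphi$-recognizable} if $R^D_L$ depends only on the type $t$ of $L$. We then denote this relation by $R_t^D$, and we represent $D$ by the finite structure $(V(D),(R_t^D)_t)$. Note that $t\subseteq t'$ implies $R_t^D\subseteq R_{t'}^D$. A pattern is \emph{recognizable} if it is $\varphi$-recognizable for some $\varphi$. By Lemma~\ref{lem:reduced}, the reduced form of a $\varphi$-recognizable pattern is $\varphi$-recognizable. It is obtained by computing the classic core of the finite structure.

\section{Gaps and dualities come from trees}\label{sec:trees}

In the classic setting, one can exclude cycles with the sparse incomparability lemma~\cite{NR89,FV98}, which replaces a structure by one of large girth. Large girth is not enough for us, since a single arc can be sent around a long cycle. We need every cycle to change direction many times. We obtain this from the partite construction of Ne\v{s}et\v{r}il and R\"odl~\cite{NR79}. Changes of direction in such constructions are also used in~\cite{GIPSSTT24}.

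\begin{lemma}\label{lem:sparse}
For every RGP $P$ and all integers $k,m\geq1$, there is an RGP $P'$ such that:
\begin{itemize}
\item[(a)] there is a map of $P'$ to $P$ that sends each arc to an arc with the same label;
\item[(b)] if $D$ has at most $k$ vertices and $P'\to D$, then $P\to D$;
\item[(c)] if $F$ has at most $m$ arcs and $F\to P'$, then $F$ maps to a subforest of $P'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=k^{|V(P)|}+1$. Let $Q$ have vertex set $V(P)\times\{1,\ldots,N\}$. For each arc $(x,y)$ of $P$ and all $i<j$, it has an arc from $(x,i)$ to $(y,j)$ with the same label. Then $Q$ has no directed cycle. Suppose that $c:Q\to D$ with $|V(D)|\leq k$. There are $i<j$ with $c(\cdot,i)=c(\cdot,j)$, and this map is an n-homomorphism of $P$ to $D$. So it suffices to prove the lemma for $Q$.

Let $q_1,\ldots,q_n$ be the vertices of $Q$. We construct RGPs $G_0,\ldots,G_n$, each with a label-preserving projection to $Q$. The \emph{fiber} of $q$ is the set of vertices projected to $q$. The RGP $G_0$ is the disjoint union of one copy of each arc of $Q$ and two isolated copies of each vertex. To construct $G_i$, let $r$ be the size of the fiber of $q_i$ in $G_{i-1}$. By~\cite{EH66}, there is an $r$-uniform hypergraph $H$ with chromatic number greater than $k$ and no cycle of length at most $m+1$. For each edge of $H$, take a new copy of $G_{i-1}$ and identify its fiber of $q_i$ with that edge. We let $P'=G_n$, so that (a) holds.

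For every $k$-coloring of $G_i$, one of the copies of $G_{i-1}$ has a monochromatic fiber of $q_i$. By descending from $n$ to $1$, every $k$-coloring of $P'$ yields a copy of $G_0$ in which all fibers are monochromatic. If the coloring is an n-homomorphism to $D$, then the colors of these fibers define an n-homomorphism of $Q$ to $D$. This proves (b).

A \emph{turn} of a cycle of the underlying multigraph is a vertex at which the two arcs of the cycle both enter or both leave. We claim that every cycle of $G_i$ has more than $m+1$ turns. There is no cycle in $G_0$. By induction, it suffices to consider a cycle of $G_i$ that uses arcs from at least two copies of $G_{i-1}$. Split it into maximal segments that lie in one copy. These segments and their endpoints give a closed walk without backtracking in the incidence graph of $H$, so there are more than $m+1$ segments. Each segment joins two vertices of the fiber of $q_i$. As $Q$ has no directed cycle, each segment has a turn in its interior. This proves the claim.

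Now let $F\to P'$, where $F$ has at most $m$ arcs. The witnessing walks are directed paths. Suppose that their union contains a cycle. Add their arcs one at a time, following each path in order, until a cycle first appears. This cycle consists of the new arc and a path $\Pi$ in a forest covered by at most $m$ directed paths. In a forest, each of these paths meets $\Pi$ in a subpath, so $\Pi$ changes direction at most $m-1$ times. The cycle thus has at most $m+1$ turns, a contradiction. This proves (c).
\end{proof}

\begin{theorem}\label{thm:trees}
\begin{itemize}
\item[(a)] If $(\F,D)$ is a finite duality and $\F$ is an antichain, then every member of $\F$ is equivalent to a tree.
\item[(b)] Let $(A,B)$ be a gap, and let $F$ be a component of $B$ with $F\notto A$. Then $B\equiv A+F$, and $F$ is equivalent to a tree.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts, $F'$ is obtained from $F$ by Lemma~\ref{lem:sparse}, with $k$ and $m$ larger than the sizes of all the given RGPs.

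(a) Let $F\in\F$. Since $F\notto D$, we have $F'\notto D$. So some member of $\F$ maps to $F'$, and hence to a subforest of $F'$. This forest does not map to $D$, so one of its components $T$ does not map to $D$. Then $F_1\to T\to F$ for some $F_1\in\F$. As $\F$ is an antichain, $F_1=F$.

(b) Since $A<A+F\to B$, we have $B\equiv A+F$. Since $F'\notto A$, we also have $A<A+F'\to B$, and so $F\to A+F'$. As $F$ is connected and $F\notto A$, we obtain $F\to F'$. Hence $F\to T\to F$ for a subtree $T$ of $F'$.
\end{proof}

\begin{lemma}\label{lem:istree}
One can decide whether an RGP $F$ is equivalent to a tree, and compute such a tree if there is one.
\end{lemma}
\begin{proof}
Let $\varphi$ recognize the labels of $F$. Suppose that $F\equiv T$ for a tree $T$, and fix $f:F\to T$. Keep only the image of $f$ and the witnessing walks. Every remaining vertex outside the image has an incoming and an outgoing arc. Whenever such a vertex has degree~2, suppress it and concatenate its two labels. Finally, enlarge each label $L$ to $\varphi^{-1}(\varphi(L))$.

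The resulting forest $T'$ satisfies $F\to T'\to T$. Its vertices of degree at most~2 lie in the image of $f$, so it has at most $2|V(F)|$ vertices. Since $T$ is connected, one component of $T'$ is equivalent to $F$. There are thus finitely many candidates to test.
\end{proof}

\section{Finite dualities are decidable}\label{sec:dual}

\subsection{A dual with infinitely many arcs}

\begin{lemma}\label{lem:U}
Let $\F$ be a finite set of trees whose labels are recognized by $\varphi$. One can compute a $\varphi$-recognizable pattern $U_\F$ such that a pattern maps to $U_\F$ if and only if it is $\F$-free.
\end{lemma}
\begin{proof}
Make the trees disjoint and root each of them. For a non-root vertex $x$, let $L_x$ be the label of the arc between $x$ and its parent. We call $x$ \emph{ascending} if this arc leaves $x$, and \emph{descending} otherwise. We consider finitely many statements about a vertex $v$ of a pattern $X$.
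\begin{itemize}
\item For every vertex $x$, the statement $[x]$ says that the subtree rooted at $x$ has an n-homomorphism to $X$ that sends $x$ to $v$.
\item For every non-root $x$ and every type $t$, the statement $[x,t]$ says that there are a vertex $u$ satisfying $[x]$ and a walk whose type is included in $t$. This walk goes from $u$ to $v$ if $x$ is ascending, and from $v$ to $u$ otherwise.
\end{itemize}
The true statements are closed under the following rules.
\begin{enumerate}
\item At each vertex, $[x]$ implies $[x,\{1\}]$ for non-root $x$, and $[x,t]$ implies $[x,t']$ for $t\subseteq t'$.
\item At each vertex, if $[y,\varphi(L_y)]$ holds for all children $y$ of $x$, then $[x]$ holds.
\item Let $(v,v')$ be an arc of type $\tau$. For ascending $x$, the statement $[x,t]$ at $v$ implies $[x,t\tau]$ at $v'$. For descending $x$, the statement $[x,t]$ at $v'$ implies $[x,\tau t]$ at $v$.
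\end{enumerate}
Conversely, every true statement can be derived by these rules, by induction on the height of $x$ and on the length of the walk.

The vertices of $U_\F$ are the sets of statements that are closed under Rules~1 and~2 and contain no $[x]$ with $x$ a root. There is an arc labeled $L$ from $S$ to $S'$ whenever $(S,S')$ satisfies Rule~3 for $\tau=\varphi(L)$.

If $X$ is $\F$-free, then sending each vertex to its set of true statements is an n-homomorphism to $U_\F$. In $U_\F$ itself, every statement derivable at a vertex $S$ belongs to $S$. So $U_\F$ is $\F$-free, and so is every pattern that maps to it.

Finally, the two ends of any walk of $U_\F$ satisfy Rule~3 for the type of this walk. By Rule~1, they also satisfy it for every larger type. Hence $R_L^{U_\F}$ is exactly the set of arcs labeled $L$, which depends only on $\varphi(L)$.
\end{proof}

\subsection{Which obstruction sets have a dual}

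We must determine when finitely many arcs suffice. The main restriction comes from the following fact.

\begin{observation}\label{obs:spread}
Let $D$ be an RGP, and let $\ell$ bound the lengths of the words in its finite labels. If $W$ is a walk of $D$ and $L(W)$ has exactly $c$ words, then the lengths of these words differ by at most $(c-1)\ell$.
\end{observation}
\begin{proof}
All labels of $W$ are finite, and the set of lengths of $L(W)$ is the sum of their sets of lengths. Each summand with at least two elements increases the size of the sum. So there are at most $c-1$ such summands.
\end{proof}

For vertices $u,v$ of a pattern $D$, let $K_{uv}=\{w\in\Sigma^*:(u,v)\in R^D_{\{w\}}\}$. A word of $K_{uv}$ is \emph{indecomposable} if it cannot be written as $w_1w_2$ with nonempty words $w_1\in K_{uz}$ and $w_2\in K_{zv}$, for any vertex $z$. If $D$ is $\varphi$-recognizable, a \emph{minimal type} of $(u,v)$ is an inclusion-minimal type $t$ with $(u,v)\in R_t^D$.

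\begin{lemma}\label{lem:fg}
A $\varphi$-recognizable pattern $D$ is similar to an RGP if and only if, for all vertices $u$ and $v$:
\begin{itemize}
\item[(G1)] every minimal type $t$ of $(u,v)$ with $|t|\geq2$ has a finite preimage $\varphi^{-1}(t)$;
\item[(G2)] $K_{uv}$ has finitely many indecomposable words.
\end{itemize}
These conditions are decidable, and if they hold, such an RGP can be computed.
\end{lemma}
\begin{proof}
Suppose that $D$ is similar to an RGP. We may assume that it is one. Let $\ell$ be as in Observation~\ref{obs:spread}. A walk whose language is a single word has only singleton labels. So every word of $K_{uv}$ longer than $\ell$ is decomposable, which gives (G2).

Let $t$ be a minimal type of $(u,v)$ with $|t|\geq 2$. Form a label $L$ by choosing one word in $\varphi^{-1}(m)$ for each $m\in t$. Some walk $W$ from $u$ to $v$ satisfies $L(W)\subseteq L$, and the minimality of $t$ forces $L(W)=L$. If $\varphi^{-1}(t)$ were infinite, we could make one of the chosen words arbitrarily long while keeping the others fixed. This contradicts Observation~\ref{obs:spread}, so (G1) holds.

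Conversely, assume (G1) and (G2). We define an RGP $D_0$ on $V(D)$. From $u$ to $v$, it has an arc labeled $\{w\}$ for each indecomposable $w\in K_{uv}$. It also has an arc for each label whose type is a minimal type of $(u,v)$ of size at least~2. There are finitely many such arcs, and $R_L^{D_0}\subseteq R_L^D$ for all $L$.

Let $(u,v)\in R_L^D$, and let $t\subseteq\varphi(L)$ be a minimal type of $(u,v)$. If $|t|\geq2$, then $L\cap\varphi^{-1}(t)$ labels an arc of $D_0$ from $u$ to $v$. If $|t|=1$, then $L$ contains a word $w\in K_{uv}$. By induction on $|w|$, there is a walk of $D_0$ from $u$ to $v$ with language $\{w\}$. In both cases $(u,v)\in R_L^{D_0}$.

Both conditions assert the finiteness of regular languages that can be computed from $D$, so they are decidable.
\end{proof}

\begin{theorem}\label{thm:dual}
A finite antichain of RGPs has a dual if and only if its members are equivalent to trees and, for the set $\F$ of these trees, the reduced form of $U_\F$ satisfies (G1) and (G2). The problem \textsc{Dual} is decidable, and a dual can be computed when one exists.
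\end{theorem}
\begin{proof}
By Theorem~\ref{thm:trees}(a) and Lemma~\ref{lem:istree}, we may assume that we are given a set $\F$ of trees. If $D$ is a dual of $\F$, then $D$ is $\F$-free, so $D\to U_\F$. Moreover, $U_\F\to D$ by Observation~\ref{obs:compact}. Conversely, every RGP equivalent to $U_\F$ is a dual of $\F$. By Lemma~\ref{lem:reduced}, such an RGP exists if and only if the reduced form of $U_\F$ is similar to an RGP. We conclude by Lemma~\ref{lem:fg}.
\end{proof}

\begin{corollary}
Every finite set $\F$ of trees with finite labels has a dual.
\end{corollary}
\begin{proof}
Call a word \emph{long} if it is longer than all words in the labels of $\F$. Let $\varphi$ send all long words to one element $0$ and keep the other words distinct. Let $U$ be the reduced form of $U_\F$. Adding arcs labeled by long words between all pairs of vertices leaves $U$ $\F$-free. The enlarged pattern therefore maps to $U$, necessarily by a bijection. So $R^U_{\{0\}}$ contains all pairs. Hence no minimal type of size at least~2 contains $0$, which gives (G1). Every sufficiently long word is a product of two nonempty long words, which gives (G2).
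\end{proof}

\subsection{Which templates have finite duality}

A dual is equivalent to a recognizable pattern. We first show how to test whether an RGP is recognizable, although no morphism $\varphi$ is given in advance.

\begin{lemma}\label{lem:rec}
One can decide whether an RGP $D$ is recognizable, and compute a suitable $\varphi$ if it is.
\end{lemma}
\begin{proof}
The languages $K_{uv}$ are regular, as they are read along the arcs with singleton labels. Call an arc \emph{nullable} if its label contains $\epsilon$. Let $\W_{uv}$ be the set of walks $W$ from $u$ to $v$ such that $L(W)\cap K_{uv}=\emptyset$ and no block of consecutive nullable arcs of $W$ forms a cycle. This is a computable regular language over the alphabet of arcs. Indeed, the first condition depends only on the type of $W$ for a morphism recognizing $K_{uv}$, and the second one forbids finitely many factors. Deleting a cycle of nullable arcs from a walk can only shrink its language. Thus:
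\begin{equation}\label{eq:W}
\text{if $(u,v)\in R_L^D$ and $L\cap K_{uv}=\emptyset$, then $L(W)\subseteq L$ for some $W\in\W_{uv}$.}
\end{equation}
We show that $D$ is recognizable if and only if the following decidable condition holds for all $u,v$: the set $\W_{uv}$ is finite, and for each $W\in\W_{uv}$ there is $W'\in\W_{uv}$ such that $L(W')$ is a finite subset of $L(W)$.

Assume this condition. By~\eqref{eq:W}, we have $(u,v)\in R^D_L$ if and only if $L$ meets $K_{uv}$ or contains one of the finitely many finite languages $L(W')$. Let $\varphi$ recognize every $K_{uv}$, and the singleton of every word in these finite languages. Then $D$ is $\varphi$-recognizable.

Conversely, let $D$ be $\varphi$-recognizable, and let $Y$ be the union of the finite sets of the form $\varphi^{-1}(m)$. Let $W\in\W_{uv}$, and let $t$ be a minimal type of $(u,v)$ included in the type of $W$. As $L(W)$ avoids $K_{uv}$, we have $|t|\geq2$. By (G1), the label $L=L(W)\cap\varphi^{-1}(t)$ is included in the finite set $Y$. It has type $t$, so~\eqref{eq:W} provides the required walk $W'$. Moreover, among any $|V(D)|$ consecutive arcs of $W$, at least one is not nullable. Since $L(W)$ contains a word of $Y$, the length of $W$ is bounded. Hence $\W_{uv}$ is finite.
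\end{proof}

We use two known results. A finite structure $\mathbb D$ with binary relations has \emph{tree duality} if, for classic homomorphisms, every structure that does not map to $\mathbb D$ receives a homomorphism from a tree that does not map to $\mathbb D$. This property is decidable~\cite{FV98}. The second result is a special case of the decidability of boundedness for cost monadic logic. It applies to unranked trees through their usual binary encoding.

\begin{theorem}[Colcombet and L\"oding~\cite{CL10}]\label{thm:CL}
Given a monadic second-order (MSO) formula $\psi(S)$ on finite labeled trees, one can decide whether there is $k$ such that every tree satisfying $\exists S\,\psi(S)$ satisfies $\psi(S)$ for some set $S$ of at most $k$ vertices.
\end{theorem}

An RGP is \emph{$\epsilon$-free} if no label contains $\epsilon$. We include this case in the next lemma for use in Section~\ref{sec:cont}.

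\begin{lemma}\label{lem:bounded}
Let $\K$ be the class of all RGPs or the class of $\epsilon$-free RGPs. Given a recognizable $D\in\K$, one can decide whether there is a finite set $\G$ of RGPs such that the $\G$-free members of $\K$ are exactly those that map to $D$. If so, such a set can be computed.
\end{lemma}
\begin{proof}
Let $D$ be $\varphi$-recognizable. By refining $\varphi$, we may assume that it recognizes $\{\epsilon\}$. Then $\K$ consists of the RGPs whose labels have their types in a computable set $\Theta$. Let $\mathbb D=(V(D),(R_t^D)_{t\in\Theta})$. An RGP of $\K$ maps to $D$ if and only if, once its labels are replaced by their types, it has a classic homomorphism to $\mathbb D$. We claim that $\G$ exists if and only if:
\begin{itemize}
\item[(i)] $\mathbb D$ has tree duality, and
\item[(ii)] there is $k$ such that every tree $T\in\K$ with $T\notto D$ has a set $S$ of at most $k$ vertices with $T[S]\notto D$.
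\end{itemize}

Suppose that $\G$ exists. Note that $D$ is $\G$-free. Let $X\in\K$ with $X\notto D$. Lemma~\ref{lem:sparse}, with large enough parameters, gives $X'\in\K$ with $X'\notto D$. So a member of $\G$ maps to a subforest of $X'$. Some component of this forest does not map to $D$, and it has a label-preserving classic homomorphism to $X$. This proves (i).

Next, take $f:G\to X$ with $G\in\G$, and let $S$ be the image of $f$. Suppose that $h:X[S]\to D$. If an arc $(x,y)$ of $G$ labeled $L$ is witnessed by a walk $W$ of type $t$, then $(hf(x),hf(y))\in R_t^D=R_{L(W)}^D\subseteq R_L^D$. So $G\to D$, a contradiction. This proves (ii).

Conversely, assume (i) and (ii). Let $\G$ consist of the finitely many RGPs $T[S]$ with $|S|\leq k$ that do not map to $D$. If $X\in\K$ does not map to $D$, then (i) gives a tree $T\in\K$ with $T\to X$ and $T\notto D$. By (ii), some member of $\G$ maps to $T$, and hence to $X$. This proves the claim.

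It remains to decide (ii). Root $T$, and record at each non-root vertex the type and direction of the arc to its parent. For each type $t$, the existence of a directed path of type $t$ from $x$ to $y$ is MSO-definable. A map from $S$ to $V(D)$ is described by a fixed number of sets. So the property $T[S]\notto D$ is defined by an MSO formula $\psi(S)$. Some $S$ satisfies it if and only if $T\notto D$, so Theorem~\ref{thm:CL} applies. If (ii) holds, we find $k$ by trying all values, each trial being an MSO validity test on finite trees. We can then take for $\G$ all RGPs that have at most $k$ vertices, labels of the form $\varphi^{-1}(t)$ and no repeated arc, and do not map to $D$.
\end{proof}

\begin{theorem}\label{thm:template}
\textsc{Finite Duality} is decidable, and a finite set of obstructions can be computed when one exists.
\end{theorem}
\begin{proof}
Replace $D$ by its reduced form. If $D$ is a dual, then $D\equiv U_\F$ for a finite set $\F$ of trees, by the proof of Theorem~\ref{thm:dual}. So $D$ is similar to the reduced form of $U_\F$, and it is recognizable. We test this by Lemma~\ref{lem:rec}, and then apply Lemma~\ref{lem:bounded}.
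\end{proof}

\section{Undecidability of \textsc{Gap}}\label{sec:gap}

We start with a criterion that is the same as in the classic setting.

\begin{lemma}\label{lem:gap}
Let $F$ be a connected RGP with $F\notto A$. Then $(A,A+F)$ is a gap if and only if every RGP $X<F$ maps to $A$. If $F$ is equivalent to a tree $T$, this holds if and only if $T\times U_{\{T\}}\to A$.
\end{lemma}
\begin{proof}
If $X<F$, then $A\to A+X<A+F$. So in a gap we must have $X\to A$. Conversely, assume the condition, and let $A\to C<A+F$. Then $F\notto C$. Each component of $C$ maps to $A$ or to $F$, and in the second case it lies strictly below $F$. So $C\to A$.

For the last statement, note that $X<F$ if and only if $X\to T\times U_{\{T\}}$, and apply Observation~\ref{obs:compact}.
\end{proof}

In particular, if a connected $F$ has a dual $D$, then $(D,D+F)$ is a gap. We now construct gaps that do not arise in this way.

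\subsection{Alphabets with at least two letters}

A \emph{two-track automaton} is a nondeterministic finite automaton whose transitions are labeled by pairs of nonempty words. It \emph{accepts} $x$ if, along some path from an initial state to a final state, both the first components and the second components concatenate to $x$. These automata accept all regular languages and are closed under union. They are one-way two-head automata~\cite{R66} in which neither head may wait. Because of this restriction, we give a proof of the next lemma.

\begin{lemma}\label{lem:track}
From a deterministic Turing machine $\mathcal M$, one can compute a two-track automaton over $\{0,1\}$ that accepts all words if and only if $\mathcal M$ does not halt on the blank tape.
\end{lemma}
\begin{proof}
We first work over a larger alphabet. Let $c_i$ be the contents of cells $-i,\ldots,i$ at time $i$, with the state written in the scanned cell. A halting configuration is its own successor, and a symbol is \emph{halting} if it carries a halting state. Let $z=c_0\#c_1\#c_2\#\cdots$.

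There is a deterministic transducer $\tau$ that turns each $c_i\#$ into $c_{i+1}\#$. It remembers the last two symbols of the current block. On the $j$th symbol of $c_i$ it outputs the $j$th symbol of $c_{i+1}$, and on $\#$ it outputs the remaining two symbols followed by $\#$. All its outputs have length~1 or~3. Let $z_0=c_0\#$ and $G(p)=z_0\tau(p)$. For every prefix $p$ of $z$, the word $G(p)$ is a prefix of $z$, and $|G(p)|\geq|p|+2$.

We take the union of three automata.
\begin{enumerate}
\item The first accepts the words that are shorter than~12 or do not start with $G(z_0)$.
\item The second reads any number of pairs $(u,c)$ with $|u|=2$ and $c$ a non-halting symbol. It then reads any number of pairs $(c,v)$ with $|c|=1$ and $|v|=2$, and finally one pair $(u,u)$ with $1\leq|u|\leq3$. When both tracks spell the same word, the first two phases have the same number of steps. So this automaton accepts a nonempty word $x$ if and only if its first $\lceil|x|/3\rceil-1$ symbols are non-halting.
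\item The third reads $(z_0,G(z_0))$. It then continues the run of $\tau$, reading pairs $(c,o)$ where $o$ is the current output of $\tau$ on the symbol $c$. At some point it reads instead a pair $(c,o')$ with $|o'|=|o|$ and $o'\neq o$, and enters its only final state. There it may read any number of pairs $(u,c)$ with $|u|\in\{1,2\}$ and $|c|=1$.
\end{enumerate}

The third automaton accepts no prefix of $z$: if its first track follows $z$, then its second track departs from $z$. If $\mathcal M$ halts, a sufficiently long prefix of $z$ is therefore rejected by all three automata.

Suppose that $\mathcal M$ does not halt, and let $x$ be rejected by the first two automata. Then $x$ has a halting symbol before position $|x|/3$. So the first position $j$ at which $x$ differs from $z$ satisfies $|G(z_0)|<j<|x|/3$. Let $p$ be the longest prefix of $z$ with $|G(p)|<j$, let $c$ be the next symbol of $z$, and let $q=|G(pc)|$. Both $pc$ and $G(p)$ are prefixes of $x$, and $j\leq q\leq j+2\leq|x|/2$.

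The third automaton can thus reach its final state having read $pc$ on the first track and the first $q$ symbols of $x$ on the second. The remaining lengths $r_1=|x|-|pc|$ and $r_2=|x|-q$ satisfy $r_2\leq r_1\leq2r_2$. So it can finish both tracks together, and it accepts $x$.

Finally, encode the symbols by binary blocks of equal length, and accept in addition all words that are not concatenations of such blocks.
\end{proof}

Assume that $a,b\in\Sigma$, and let
\[L_0=\Sigma^*(aaaa+bb)\Sigma^*\qquad\text{and}\qquad Z=\Sigma^*\setminus L_0.\]
Every factor of a word of $Z$ is in $Z$. Let $F_0$ consist of one arc from $0$ to $1$ labeled $L_0$. Let $\Phi$ be the pattern on $\{0,1\}$ that has an arc from $0$ to $1$ labeled $L_0\cup\{w\}$ for each $w\in Z$.

\begin{observation}\label{obs:phi}
An RGP $X$ satisfies $X<F_0$ if and only if $X\to\Phi$.
\end{observation}
\begin{proof}
We have $\Phi\to F_0$ and $F_0\notto\Phi$, which gives one direction. Let $f:X\to F_0$, and suppose that $F_0\notto X$. An arc whose ends have the same image has $\epsilon$ in its label. Every other arc goes from $f^{-1}(0)$ to $f^{-1}(1)$, and its label strictly contains $L_0$. So $f$ is an n-homomorphism to $\Phi$.
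\end{proof}

To cover everything below $F_0$, an RGP thus needs, for each $w\in Z$, a walk whose only word outside $L_0$ is $w$. Our walks will spell the two tracks of an automaton, so that they have only one such word when the tracks agree. The placement of separators is borrowed from the textbook reduction of the modified Post correspondence problem to the ordinary one.

\begin{theorem}\label{thm:undec}
If $|\Sigma|\geq2$, then \textsc{Gap} is $\Pi^0_1$-complete, even for instances of the form $(A,A+F_0)$.
\end{theorem}
\begin{proof}
The problem is in $\Pi_1^0$, since we can search for an intermediate RGP. For hardness, let $\mathcal A$ be a two-track automaton over $\{0,1\}$. We construct $A$ such that $(A,A+F_0)$ is a gap if and only if $\mathcal A$ accepts all words. This suffices by Lemma~\ref{lem:track}.

Let $\hat0=aa$ and $\hat1=aaa$. For a binary word $u=u_1\cdots u_n$, let
\[g(u)=\hat u_1b\cdots\hat u_nb,\qquad h(u)=b\hat u_1\cdots b\hat u_n,\qquad \langle u\rangle=aab\,g(u)\,aa=aa\,h(u)\,baa.\]
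The map $u\mapsto\langle u\rangle$ is injective, and its image $C$ is a regular subset of $Z$. The RGP $A$ has a source $s$ and a sink $t$. It consists of three parts that share only these two vertices.
\begin{itemize}
\item An arc from $s$ to $t$ labeled $\epsilon$.
\item The transition graph of a finite automaton for $Z\setminus(C\cup\{\epsilon\})$, with initial state $s$ and final state $t$. Its arcs are labeled by letters, and each of them lies on a walk from $s$ to $t$.
\item The transition graph of $\mathcal A$, in which a transition $(u,v)$ is labeled $g(u)+h(v)$. We add an arc labeled $aab+aa$ from $s$ to each initial state, and an arc labeled $aa+baa$ from each final state to $t$.
\end{itemize}

Every walk of $A$ stays in one part, and its language meets $Z$. In the third part, this is seen by choosing the first alternative of every label, which gives a factor of a word of $C$. Hence $F_0\notto A$.

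Consider a walk $W$ from $s$ to $t$ in the third part, and let $u$ and $v$ be the words spelled by its two tracks. A first alternative followed by a second alternative creates the factor $bb$. A second alternative followed by a first alternative creates the factor $aaaa$. Therefore
\[L(W)\cap Z=\{\langle u\rangle,\langle v\rangle\}.\]
It follows that, for $w\in Z$, we have $(s,t)\in R^A_{L_0\cup\{w\}}$ if and only if $w\notin C$ or $w=\langle x\rangle$ with $x$ accepted by $\mathcal A$. So sending $(0,1)$ to $(s,t)$ is an n-homomorphism of $\Phi$ to $A$ if and only if $\mathcal A$ accepts all words.

No other map can be an n-homomorphism. Indeed, suppose that one sends $(0,1)$ to $(p,q)$. A walk witnessing the label $L_0\cup\{\epsilon\}$ has $\epsilon$ in its language, since this language meets $Z$. So $(p,q)=(s,t)$ or $p=q$. In the second case, there is a closed walk $W$ with $L(W)\subseteq L_0\cup\{b\}$. Then $L(WW)\subseteq L_0$, contradicting $F_0\notto A$.

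By Lemma~\ref{lem:gap} and Observations~\ref{obs:phi} and~\ref{obs:compact}, the pair $(A,A+F_0)$ is a gap if and only if $\Phi\to A$. This completes the proof.
\end{proof}

We can now separate the three conditions of Theorem~\ref{thm:NT}.

\begin{proposition}\label{prop:sep}
Let $a,b\in\Sigma$ be distinct letters.
\begin{itemize}
\item[(a)] The tree $F_0$ tops a gap but has no dual.
\item[(b)] The tree $F_1$ consisting of one arc labeled $\Sigma^*a$ tops no gap.
\item[(c)] There are two RGPs that have no greatest lower bound.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The proof of Theorem~\ref{thm:undec} gives a gap $(A,A+F_0)$. Suppose that $D$ is a dual of $F_0$, and let $w_n=aa(baa)^n$. A single vertex with a loop labeled $b+w_n$ is $\{F_0\}$-free, because alternating $b$ and $w_n$ gives words of $Z$. So $D$ has a closed walk $W$ with $L(W)\subseteq\{b,w_n\}$. If $L(W)$ were a singleton, we would have $L(WW)\subseteq L_0$. Hence $L(W)=\{b,w_n\}$, which contradicts Observation~\ref{obs:spread} for large $n$.

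(b) Suppose that $(A_1,A_1+F_1)$ is a gap. An arc labeled $\Sigma^*a+a^nb$ lies strictly below $F_1$, so it maps to $A_1$. Thus $A_1$ has a walk $W$ such that $a^nb$ is the only word of $L(W)$ that does not end with $a$. Factorize this word along $W$, and write $W=W_1eW_2$, where the arc $e$ contributes the factor $a^jb$. Then $L(W_1)=\{a^{n-j}\}$, and $j=n$ because $F_1\notto A_1$. As $\epsilon\in L(W_2)$, the word $a^nb$ is the only one ending with $b$ in the label of $e$. So $A_1$ needs a different arc for each $n$, a contradiction.

(c) Take $A$ as in (a), and suppose that $X$ is a greatest lower bound of $A$ and $F_0$. Then $X<F_0$, so $X$ maps to a finite part $\Phi_0$ of $\Phi$. Every RGP strictly below $F_0$ maps to $A$, and hence to $X$. So $\Phi\to X\to\Phi_0$. This is impossible, since $Z$ is infinite.
\end{proof}

\subsection{The unary alphabet}

\begin{theorem}\label{thm:unary}
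If $|\Sigma|=1$, then \textsc{Gap} is decidable.
\end{theorem}
\begin{proof}
We check that $A<B$ and choose a component $F$ of $B$ with $F\notto A$. By Theorem~\ref{thm:trees}(b) and Lemma~\ref{lem:istree}, we may assume that $B\equiv A+F$ and that $F$ is equivalent to a known tree $T$. Let $U=U_{\{T\}}$. By Lemma~\ref{lem:gap}, it remains to test whether a given map $f$ is an n-homomorphism of $T\times U$ to $A$.

Consider a directed path of $T$ from $x$ to $y$, possibly empty, with language $L$, and a type $t$ with $(u,v)\in R_t^U$. There are finitely many such choices. Every label of an arc from $(x,u)$ to $(y,v)$ contains a label of the form $L\cup\{w_m:m\in t\}$ with $\varphi(w_m)=m$, for such a type $t$. Each label of this form is itself carried by an arc from $(x,u)$ to $(y,v)$. So we must decide finitely many statements of the following kind: for all words $w_m\in\varphi^{-1}(m)$, where $m$ ranges over $t$, there is a walk $W$ from $f(x,u)$ to $f(y,v)$ with $L(W)\subseteq L\cup\{w_m:m\in t\}$.

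Identify words with their lengths. Then $L(W)$ depends only on the number $n_e$ of uses of each arc $e$. By Parikh's theorem~\cite{P66}, the set of vectors $(n_e)_e$ of walks between two given vertices is effectively definable in Presburger arithmetic. The same holds for every unary regular language. It also holds for the relation $\{(n,j):a^j\in K^n\}$ for each label $K$, since this is the Parikh image of $(cK)^*$, where $c$ is a new letter. Each statement is thus a sentence of Presburger arithmetic, and can be decided.
\end{proof}

\section{Labels from a fixed finite set}\label{sec:fixed}

Let $\Lambda$ be a finite set of labels, for example the set $\{a,a^+\}$ studied in~\cite{BFMNPR}. A \emph{$\Lambda$-RGP} is an RGP with labels in $\Lambda$. For a pattern $P$, let $P_\Lambda$ be the $\Lambda$-RGP on $V(P)$ that has an arc $(x,y)$ labeled $L$ whenever $L\in\Lambda$ and $(x,y)\in R_L^P$. Then $P_\Lambda\to P$, and a $\Lambda$-RGP maps to $P$ if and only if it maps to $P_\Lambda$.

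\begin{theorem}\label{thm:fixed}
When all definitions are restricted to $\Lambda$-RGPs, any two RGPs have a greatest lower bound, and the three conditions of Theorem~\ref{thm:NT} are equivalent for connected RGPs. Moreover, \textsc{Dual} and \textsc{Gap} are then decidable.
\end{theorem}
\begin{proof}
The RGP $(P\times Q)_\Lambda$ is a greatest lower bound of $P$ and $Q$. Lemma~\ref{lem:sparse} introduces no new labels, so Theorem~\ref{thm:trees} holds for $\Lambda$-RGPs with the same proof. So does the first statement of Lemma~\ref{lem:gap}.

Conversely, if the members of an antichain are equivalent to trees forming a set $\F$, then $(U_\F)_\Lambda$ is a dual. As before, a dual $D$ of a connected $F$ gives the gap $(D,D+F)$. This proves the equivalence, and \textsc{Dual} is decidable by Lemma~\ref{lem:istree}. For \textsc{Gap}, we begin as in Theorem~\ref{thm:unary}. It then suffices to test whether the computable RGP $(T\times U_{\{T\}})_\Lambda$ maps to $A$.
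\end{proof}

\section{When n-homomorphisms witness containment}\label{sec:cont}

We view a finite set $\F$ of RGPs as a union of Boolean CRPQs, which holds in the databases that are not $\F$-free. An RGP $X$ is \emph{contained} in $\F$ if it maps to no $\F$-free database. This is the case whenever some member of $\F$ maps to $X$. We call $\F$ \emph{exact} if the converse holds for every $\epsilon$-free $X$. We leave out $\epsilon$ because an arc labeled $\epsilon$ expresses an equality, although walks may traverse it in only one direction.

Exactness depends on how a query is written. One arc labeled $a$ is not exact: an arc labeled $a^+$ is contained in it, as in the example of~\cite{BFMNPR}. One arc labeled $\Sigma^*a\Sigma^*$ holds in the same databases and is exact. Indeed, if it does not map to $X$, then every label of $X$ contains a word without $a$. So $X$ maps to a single vertex with loops for the other letters.

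\begin{theorem}\label{thm:exact}
\begin{itemize}
\item[(a)] One can decide whether a finite set $\F$ of RGPs is exact.
\item[(b)] Given a finite set $\F$ of trees, one can decide whether some exact finite set of RGPs holds in the same databases as $\F$, and compute such a set if there is one.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $X$ be $\epsilon$-free and let $e$ be one of its arcs. For a word $w$ in the label of $e$, let $X_w$ be obtained by replacing $e$ with a path of single-letter arcs that spells $w$. Call $(X,e)$ \emph{critical} if $X$ is $\F$-free but no $X_w$ is.

An n-homomorphism of $X$ to a database extends to some $X_w$. So a critical pair shows that $\F$ is not exact. Conversely, suppose that $\F$ is not exact, and take a counterexample $X$ with the fewest arcs whose label is not a single letter. It has such an arc $e$, as otherwise it would be an $\F$-free database. Since $X\to X_w$, each $X_w$ is contained in $\F$. By minimality, $(X,e)$ is critical.

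We now bound the size of a critical pair. Let $\varphi$ recognize $\{\epsilon\}$ and the labels of $\F$, and let $n$ bound the number of vertices of each member of $\F$. The \emph{profile} of a nonempty word $w$ is the set of tuples $(\varphi(w_0),\ldots,\varphi(w_j))$, taken over all factorizations $w=w_0\cdots w_j$ into at most $n+1$ nonempty words. The image of an n-homomorphism of a member of $\F$ to $X_w$ cuts the new path into at most $n+1$ pieces, and the witnessing walks traverse whole pieces. So whether $X_w$ is $\F$-free depends only on the profile of $w$. The words with a given profile form a regular language. We can thus compute a finite set $Y$ with one word of each profile.

Given a critical pair, replace each word in the label of $e$ by its representative in $Y$. This preserves the type of the label, and the pair remains critical. For each word $w$ of the new label, choose an n-homomorphism of a member of $\F$ to $X_w$. Let $S$ consist of the ends of $e$ and the vertices of $X$ in these images. Replacing $X-e$ by $(X-e)[S]$ preserves the chosen n-homomorphisms, and the new RGP maps to $X$. We obtain a critical pair with at most $n|Y|+2$ vertices and labels from a known finite set. All such candidates can be tested.

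(b) Let $\Lambda$ be the set of single letters and let $B=(U_\F)_\Lambda$. This database is $\F$-free, and every $\F$-free database maps to it. So $X$ is contained in $\F$ if and only if $X\notto B$. Hence a finite set $\G$ has the required properties if and only if the $\epsilon$-free RGPs that are $\G$-free are exactly those that map to $B$. The database $B$ is recognizable, since $(u,v)\in R_L^B$ if and only if $L$ meets $K_{uv}$. We conclude by Lemma~\ref{lem:bounded}.
\end{proof}

The answer in (b) can be negative. Let $\Sigma=\{a,b\}$, and let $\F$ consist of one arc labeled $\Sigma^*(aa+bb)\Sigma^*$. A loop labeled $a+b$ is contained in $\F$. However, every tree whose labels are all $a+b$ maps to the $\F$-free directed 2-cycle labeled $a,b$. So condition (i) in the proof of Lemma~\ref{lem:bounded} fails. No finite set of homomorphism tests characterizes containment in this query.

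\section{Conclusion}\label{sec:conclu}

With arbitrary regular labels over at least two letters, the two halves of the Ne\v{s}et\v{r}il--Tardif theorem come apart. Dualities can be recognized from either side, while gaps cannot be recognized at all. The reason is visible in the proofs. A dual must accommodate labels with few words, which forces the rigid structure of Lemma~\ref{lem:fg}. The bottom of a gap only has to accommodate labels that enlarge those of the top, and this leaves room for a walk to carry out a computation.

Several questions remain. By Proposition~\ref{prop:sep}, for $|\Sigma|\geq2$ the trees that top a gap form a class strictly between the trees with a dual and all trees. Is this class decidable? Our algorithms make no attempt at efficiency, and the complexity of \textsc{Dual} and \textsc{Finite Duality} is open. Finally, does Theorem~\ref{thm:exact}(b) extend to queries with cycles?

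\end{document}
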